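# Optimal distillation from chosen queries: Bayes-optimal neural scaling laws in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distillation of a one-hidden-layer teacher of width $k=\Theta(d)$, with readouts $j^{-\beta}$, by a student that chooses its $n$ noisy queries. For i.i.d. Gaussian inputs, Nguyen and Barbier predicted a Bayes-optimal error of order $(n/d)^{1/(2\beta)-1}$ with an explicit constant. Features are acquired through first-order transitions, which no known efficient algorithm follows. We prove three results in the feature-learning regime, for queries with the same total energy as Gaussian inputs. First, no adaptive strategy improves the exponent. Second, a polynomial-time student attains the predicted Bayes-optimal error, leading constant included. Third, for convex activations such as ReLU, we determine the asymptotically exact optimal error over all adaptive strategies and attain it in polynomial time. The algorithms first learn the teacher on a vanishing fraction of the coordinates, then use those coordinates to control the bias of each relevant teacher neuron.

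## 1 Introduction

One explanation of neural scaling laws is that a learner acquires the features of its target in order of importance. Nguyen and Barbier [1] made this quantitative for the distillation of an extensive-width teacher. Their heuristic fixed-point equations give the overlap of every feature and the Bayes-optimal error, which decays as $(n/d)^{1/(2\beta)-1}$ while new features are still being learned.

Two issues separate this prediction from a theory of distillation. The Bayesian student is not an efficient algorithm. For activations such as $\tanh$, message-passing analyses of related models predict a computational gap that grows with the width [4, 5]. Also, the inputs in [1] are i.i.d., although a student with access to its teacher can decide what to ask. In the perceptron, selecting the data can beat power-law scaling altogether [8]. We therefore ask:

**Q1.** *What is the smallest error achievable with $n$ chosen queries? Can it beat the scaling law?*

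**Q2.** *How much of the optimal performance is available in polynomial time?*

**Paper organization.** Section 2 states the results and Section 3 discusses them. Section 4 contains the proofs and Section 5 concludes. Supporting statements are proved in the appendices.

### 1.1 Problem setup

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm, the operator norm, or the norm of $L^2(\mathcal N(0,I_d))$. A bar denotes normalization of a vector, or of the rows of a matrix. We write $Z$ for a standard Gaussian and $\mu_\ell=\mathbb E[\sigma(Z)\mathrm{He}_\ell(Z)]$. Positive constants $c,C$ may change between lines, and $\tilde O$ hides powers of $\log d$. "W.h.p." means with probability $1-O(d^{-A})$, where $A$ is a fixed constant that can be taken as large as needed.

**Teacher and queries.** The teacher is
$$f(x)=\sum_{j=1}^k v_j\,\sigma(w_j\cdot x).$$
A query $x_\mu$ returns $y_\mu=f(x_\mu)+\sqrt\Delta\,z_\mu$, with fixed $\Delta>0$ and fresh standard Gaussian noise $z_\mu$. We write $V=\operatorname{diag}(v)$, and $W$ for the matrix with rows $w_j$.

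**Students.** A student knows $\sigma,v,\Delta$. It makes at most $n$ queries, each of which may depend on earlier answers, subject to the energy constraint
$$\sum_\mu\|x_\mu\|^2\le nd. \tag{1}$$
It outputs a function $\hat f$. Its *risk* is $\mathbb E\|f-\hat f\|^2$, averaged over all randomness including the teacher. Up to a factor $1+o(1)$ in $n$, this model includes i.i.d. Gaussian inputs and any selection from a polynomial-size Gaussian pool. Running times count real arithmetic operations and evaluations of $\sigma$.

Set
$$\alpha=\frac{n}{\Delta d},\qquad \mathrm{snr}_j=\alpha v_j^2,\qquad k_*=\alpha^{1/(2\beta)},\qquad \varepsilon_*=\alpha^{1/(2\beta)-1}.$$

*(H1) Extensive width, feature-learning regime.* We have $d\to\infty$, $k=\Theta(d)$, and $d^{\epsilon_0}\le k_*\le d^{1-\epsilon_0}$ for some fixed $\epsilon_0>0$. This includes $n=\Theta(d^2)$.

*(H2) Hierarchical readouts.* $v_j=j^{-\beta}$ with $\beta>1/2$.

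*(H3) Teacher weights.* The $w_j$ are i.i.d. $\mathcal N(0,I_d/d)$.

*(H4) Activation.* $\sigma$ is continuous and not affine. On $\mathbb R\setminus\{0\}$ it is smooth, each derivative of positive order is bounded, and $|\sigma''(t)|\le Ce^{-c|t|}$.

Hypothesis (H4) covers $\tanh$, erf, ReLU, leaky ReLU, softplus, ELU and GELU. It puts no condition on $\mu_2$.

### 1.2 Contributions

**The exponent cannot be beaten (answers Q1; Theorem 1).** Every student has risk $\Omega(\varepsilon_*)$. For bounded activations this holds even for queries of unlimited norm.

**The Bayes-optimal curve in polynomial time (answers Q2; Theorem 2).** An efficient student of width $O(k_*)$ attains the error predicted in [1], with no loss in the leading constant.

**The exact optimum for convex activations (answers Q1 and Q2; Theorem 3).** The optimal adaptive risk is given by a dimension-free variational problem. It is attained in polynomial time.

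### 1.3 Additional related works

**Bayes-optimal learning and scaling laws.** The statistical theory for i.i.d. inputs is developed in [1, 2]. Defilippis et al. [3] attain the optimal exponent efficiently for fixed width and $\mu_2\ne0$. Gradient dynamics at growing width are studied in [6, 7].

**Learning networks from queries.** Polynomial-time extraction is known in several settings [9, 10, 11, 12], and [11] uses Hessians at several points, as our first stage does. These works aim at recovering the whole network with polynomially many queries. To our knowledge, the optimal risk at constant noise was not known.

**Methods.** Spatial coupling comes from coding theory [13]. It closes computational gaps in compressed sensing [14, 15] and single-index models [16], and our Lemma 9 is a form of the potential argument of [15, 17]. Here polynomially many unlabelled neurons of very different strengths share one output, and must first be identified and separated.

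Our decoder uses orthogonal increments as in [19] and Gaussian conditioning as in [18]. Random shifts were used to expose low-order Hermite components in [20]. Isolating one component by a lucky contraction is an idea from [21]. The lower bound is a pathwise, matrix-valued relative of the van Trees inequality [22]; see [23] for the limits of adaptivity in linear sensing.

## 2 Main results

The affine part of $f$ is cheap to learn, so the relevant kernel omits it. Define
$$g(q)=\sum_{\ell\ge2}\frac{\mu_\ell^2}{\ell!}q^\ell,\qquad \kappa=\frac{(\sup\sigma'-\inf\sigma')^2}{4}.$$
Then $g'(1)=\operatorname{Var}\sigma'(Z)\le\kappa$. Let $m(\lambda)$ be the smallest maximizer on $[0,1)$ of
$$\Phi_\lambda(q)=\lambda g(q)+q+\ln(1-q),$$
and put
$$c_{\rm BO}=\int_0^\infty t^{-2\beta}\big[g(1)-g(m(t^{-2\beta}))\big]\,dt .$$
The integral is finite because $1-m(\lambda)=O(1/\lambda)$. When $\mu_2=0$, Result 1 of [1] predicts that i.i.d. inputs give overlaps $m(\mathrm{snr}_j)$ and Bayes-optimal error $(c_{\rm BO}+o(1))\varepsilon_*$.

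A second constant describes chosen queries. For $\theta\in(0,1/2)$ and $\nu\ge1$, consider the indices $\theta\nu<j\le\nu/\theta$. Let $\omega_j=(j/\nu)^{-\beta}$ and $\Omega=\operatorname{diag}(\omega)$. Let $\mathrm{Cut}$ be the set of matrices $\mathbb E[ss^\top]$, where $s$ is a random sign vector on these indices. Define
$$Q_\Sigma=I-(I+\kappa\,\Omega\Sigma\Omega)^{-1},$$
$$e(\theta,\nu)=\min_{\Sigma\in\mathrm{Cut}}\frac1\nu\sum_{j,l}\omega_j\omega_l\big[g(\delta_{jl})-g((Q_\Sigma)_{jl})\big],\qquad c_{\rm opt}=\sup_\theta\ \liminf_{\nu\to\infty}e(\theta,\nu). \tag{2}$$

All results assume (H1)–(H4).

**Theorem 1 (Lower bound for all query strategies).** *Every student has risk at least $(c_{\rm opt}-o(1))\varepsilon_*$, and*
$$0<g(1)\int_0^\infty\frac{dt}{\kappa+t^{2\beta}}\le c_{\rm opt}<c_{\rm BO}. \tag{3}$$
*If $\sigma$ is bounded, the risk is at least $c\,\varepsilon_*$ even without the constraint (1).*

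**Theorem 2 (The Bayes-optimal curve in polynomial time).** *For every $\epsilon>0$, there is a polynomial-time student with risk at most $(c_{\rm BO}+\epsilon)\varepsilon_*$ for all large $d$.*

**Theorem 3 (Exact optimum).** *Let $\sigma$ be convex. For every $\epsilon>0$, there is a polynomial-time student with risk at most $(c_{\rm opt}+\epsilon)\varepsilon_*$ for all large $d$. Consequently,*
$$\inf_{\text{students}}\mathbb E\|f-\hat f\|^2=(c_{\rm opt}+o(1))\Big(\frac{n}{\Delta d}\Big)^{\frac1{2\beta}-1}.$$

In Theorems 2 and 3 the output is an affine function plus $O(k_*)$ neurons. Their activations are dilations or Gaussian smoothings of $\sigma$.

## 3 Discussion

**What chosen queries buy.** They improve the predicted i.i.d. error by at most a constant factor. Their main benefit is computational. It is conjectured in [1] that Adam learns a feature once its SNR exceeds an algorithmic threshold, possibly larger than the statistical one. With designed queries, the decoder of Theorem 2 works down to the statistical threshold itself.

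**The origin of $\kappa$.** A query that moves all preactivations with the same slope only measures $\sum_jv_jw_j$. Information about individual neurons comes from differences between slopes. The best a student can do is to alternate each neuron between its extreme slopes. A convex activation approaches these slopes at $\pm\infty$, where it is asymptotically affine. This is why the lower bound is attained.

**The transitions disappear for convex activations.** The choice $\Sigma=I$ in Section 4.5 gives feature $j$ the overlap $\kappa\,\mathrm{snr}_j/(1+\kappa\,\mathrm{snr}_j)$. This is positive at every SNR.

**Weak neurons should be merged.** The choice $\Sigma=I$ is not optimal for prediction. Take two neurons with equal SNR $\lambda$. In units of their squared readout, independent signs reduce the error by $2g(\frac{\kappa\lambda}{1+\kappa\lambda})$. Identical signs reduce it by $4g(\frac{\kappa\lambda}{1+2\kappa\lambda})$, which is nearly twice as much for small $\lambda$. It thus pays to learn only the sum of weak neurons. This is a data-limited counterpart of the width-limited averaging found in [24].

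## 4 Proof of the main results

### 4.1 Preliminaries

Fix a small $\theta>0$. Split the neurons into the *head* $j\le\theta k_*$, the *band* $J=\{\theta k_*<j\le k_*/\theta\}$, and the *tail*. Put $K=|J|$ and $v_*=\alpha^{-1/2}$. Then $v_j\asymp v_*$ on $J$, and $\varepsilon_*=k_*v_*^2$.

Constants may depend on $\theta$ unless they multiply a displayed power of $\theta$. We write $o_F$ for a matrix whose squared Frobenius norm is $o(k_*)$. This is meant in expectation in Section 4.2, and in probability afterwards. Standard concentration inequalities are taken from [25].

Let $\Pi$ be the projection of $L^2$ onto the orthogonal complement of the affine functions. For $\|a\|\le1$, let $\phi_a(x)=\mathbb E\,\sigma(a\cdot x+\sqrt{1-\|a\|^2}\,Z)$. Mehler's formula gives $\langle\Pi\phi_a,\Pi\phi_{a'}\rangle=g(a\cdot a')$. For $B\in[-1,1]^{J\times J}$, set
$$\mathcal G(B)=\sum_{j,l\in J}v_jv_l\,g(B_{jl}).$$

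**Lemma 4.** *Let $A,A'$ be matrices with unit rows $a_j,a'_j$.*

*(a) For any $\psi_j\in L^2(\mathcal N(0,1))$, we have $\|\Pi\sum_j\psi_j(a_j\cdot x)\|^2\le\|A\|^2\sum_j\|\psi_j\|^2$.*

*(b) Suppose $\|A\|,\|A'\|\le2$, $\|a_j-a_j'\|\le1/10$, and $|a_j\cdot a_l|\le1/10$ for $j\ne l$. If $\psi_j$ is $L_j$-Lipschitz, then*
$$\Big\|\Pi\sum_j\big[\psi_j(a_j\cdot x)-\psi_j(a_j'\cdot x)\big]\Big\|^2\le C\sum_jL_j^2\|a_j-a_j'\|^2.$$

*(c) Let $B,Q\in[-1,1]^{J\times J}$. Suppose that $B=Q+E$, or that $B,Q\succeq0$ and $B\preceq Q+E$. Then*
$$\mathcal G(B)-\mathcal G(Q)\le Cv_*^2(\|B\|_F+\|Q\|_F)\|E\|_F.$$

The proof is in Appendix A. By (a), replacing $w_j$ by $\bar w_j$ on the band changes $\Pi f$ by $o(\sqrt{\varepsilon_*})$. By (c), an $o_F$ error changes $\mathcal G$ by $o(\varepsilon_*)$ for all matrices used below.

### 4.2 Proof of Theorem 1

Reveal all neurons outside $J$ and fix the student's internal randomness. In this subsection $W,V,v$ are restricted to $J$, and $\Omega=\sqrt\alpha\,V$. Let $y$ denote the transcript and let $r=\lceil d^{1-\epsilon_0/2}\rceil$. Note that $K\log^2n=o(r)$ and $r=o(d)$.

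**Step 1: reduction to a subspace.** Let $P$ be any $y$-measurable orthogonal projector whose range contains the top $r$ eigenvectors of $\mathsf M=\mathbb E[\bar W^\top\bar W\mid y]$. Put $P^\perp=I-P$. Since $\operatorname{Tr}\mathsf M=K$, we have $\|P^\perp\mathsf MP^\perp\|\le K/r$.

Let $W_2$ be a conditionally independent posterior sample. Then
$$\mathbb E\|\bar WP^\perp\bar W_2^\top\|_F^2=\mathbb E\operatorname{Tr}(P^\perp\mathsf MP^\perp\mathsf M)\le K^2/r=o(K).$$
The minimum mean square error for $\Pi\sum_{j\in J}v_j\phi_{\bar w_j}$ equals $\mathbb E\mathcal G(\bar W\bar W^\top)-\mathbb E\mathcal G(\bar W\bar W_2^\top)$. By Lemma 4(c), we may replace the two arguments by $I$ and $\bar WP\bar W_2^\top$. Since $\mathcal G(AA'^\top)$ is an inner product of functions of $A$ and $A'$, Cauchy–Schwarz gives
$$\text{risk}\ \ge\ \mathcal G(I)-\mathbb E\,\mathcal G(\bar WP\bar W^\top)-o(\varepsilon_*). \tag{4}$$

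**Step 2: removing heavily queried directions.** Put $\hat x_\mu=x_\mu/\sqrt{nd}$, so that $\sum_\mu\|\hat x_\mu\|^2\le1$. We define vectors $\tilde x_\mu$ recursively. Let $\mathcal T_\mu$ be the span of the eigenvectors of $\sum_{\mu'<\mu}\tilde x_{\mu'}\tilde x_{\mu'}^\top$ with eigenvalue above $1/r$. If $\|\hat x_\mu\|^2>1/r$, set $\tilde x_\mu=0$. Otherwise let $\tilde x_\mu$ be the projection of $\hat x_\mu$ onto $\mathcal T_\mu^\perp$.

Each update leaves the action of the sum on $\mathcal T_\mu$ unchanged. Hence the subspaces $\mathcal T_\mu$ increase, their dimension is at most $r$, and
$$\Big\|\sum_\mu\tilde x_\mu\tilde x_\mu^\top\Big\|\le 2/r. \tag{5}$$
Let the range of $P$ be spanned by the top $r$ eigenvectors of $\mathsf M$, the last $\mathcal T_\mu$, and the queries with $\|\hat x_\mu\|^2>1/r$. Then $\operatorname{rank}P\le3r$, and $P^\perp\hat x_\mu=P^\perp\tilde x_\mu$ for every $\mu$.

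**Step 3: the score.** Given $y$, the queries are fixed. The normalized score of the joint density $\pi(W,y)$ is therefore
$$S:=\frac1d\nabla_W\ln\pi=-W+\sum_\mu z_\mu\,\Omega\,\sigma'(Wx_\mu)\,\hat x_\mu^\top .$$
Write $\sigma'(Wx_\mu)=c_0\mathbf 1+\sqrt\kappa\,s_\mu$, where $c_0$ is the midpoint of $[\inf\sigma',\sup\sigma']$ and $s_\mu\in[-1,1]^J$. The projector $R=I-vv^\top/\|v\|^2$ annihilates $\Omega\mathbf 1$. Thus
$$RSP^\perp=R(M-W)P^\perp,\qquad M=\sqrt\kappa\sum_\mu z_\mu\Omega s_\mu\tilde x_\mu^\top .$$
Let $\Gamma=\kappa\sum_\mu\|\tilde x_\mu\|^2\,\Omega s_\mu s_\mu^\top\Omega$. We claim that
$$(M-W)(M-W)^\top=I+\Gamma+o_F. \tag{6}$$

Conditionally on $W$, each row $M_l$ is the terminal value of a martingale $(M_{l,\mu})_\mu$. By (5), $\mathbb E(w_j\cdot M_l)^2\le C/r$. The entry $M_j\cdot M_l-\Gamma_{jl}$ is also a martingale. Its second moment is at most
$$C\,\mathbb E\sum_\mu\Big[(\tilde x_\mu\cdot M_{j,\mu-1})^2+(\tilde x_\mu\cdot M_{l,\mu-1})^2+\|\tilde x_\mu\|^4\Big].$$
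The last terms sum to at most $1/r$. Each $M_{l,\mu-1}$ is a sum of $O(\log n)$ increments $M_{l,\mathcal I}$ over dyadic time intervals $\mathcal I$. Cauchy–Schwarz and (5) give
$$\mathbb E\sum_\mu(\tilde x_\mu\cdot M_{l,\mu-1})^2\le\frac{C\log n}{r}\sum_{\mathcal I}\mathbb E\|M_{l,\mathcal I}\|^2\le\frac{C\log^2n}{r}.$$
Summing over the $K^2$ entries and using $WW^\top=I+o_F$ proves (6).

**Step 4: a pathwise Cramér–Rao inequality.** Let $\Xi$ be an independent copy of $W$, and let $\delta=(K/d)^{1/4}$. Put $W'=W+\delta\Xi$, and write $\mathbb E'$ for expectation given $(W',y)$. The density of $(W',y)$ is a convolution. Differentiating either factor gives
$$\mathbb E'S=-\delta^{-1}\mathbb E'\Xi .$$
Set $X=W'P^\perp$ and $T=R(\mathbb E'S)P^\perp$. Then
$$TX^\top=-R\,\mathbb E'\big[\delta^{-1}\Xi P^\perp W^\top+\Xi P^\perp\Xi^\top\big]=-R+o_F.$$
Indeed, $\Xi$ is independent of $(W,P)$, so $\mathbb E\|\Xi P^\perp W^\top\|_F^2\le K^2/d$ and $\Xi P^\perp\Xi^\top=I+o_F$.

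With $\Gamma'=\mathbb E'\Gamma$, Jensen's inequality and (6) give $TT^\top\preceq R(I+\Gamma')R+o_F$. The contraction $B=(I+R\Gamma'R)^{-1}$ commutes with $R$. Expanding $(X+BT)(X+BT)^\top\succeq0$ yields
$$XX^\top\succeq BR+o_F.$$
The contractions $BR$ and $(I+\Gamma')^{-1}$ differ by a matrix of rank at most three. Also, $XX^\top=I-\bar WP\bar W^\top+o_F$.

Finally, $\Gamma'=\kappa\Omega\Sigma'\Omega$, where $\Sigma'$ is an average of matrices $ss^\top$ with $s\in[-1,1]^J$. Independent unbiased rounding of the coordinates of $s$ only increases the diagonal. Hence $\Sigma'\preceq\Sigma$ for some random $\Sigma\in\mathrm{Cut}$, and
$$\bar WP\bar W^\top\preceq Q_\Sigma+o_F.$$
By (4) and Lemma 4(c), the risk is at least $(e(\theta,k_*)-o(1))\varepsilon_*$. This holds for every $\theta$, which proves the first claim.

**Step 5: the bounds (3).** For $Q\succeq0$ with entries in $[-1,1]$, the inequalities $|g(q)|\le g(1)q^2$ and $2v_jv_l\le v_j^2+v_l^2$ give
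$$\mathcal G(Q)\le g(1)\|Q\|\sum_jv_j^2Q_{jj}. \tag{7}$$
Since $1-(Q_\Sigma)_{jj}\ge(1+\kappa\omega_j^2)^{-1}$, a Riemann sum gives the lower bound in (3).

For the upper bound take $\Sigma=I$. Stationarity of $\Phi_\lambda$ gives $m/(1-m)=\lambda g'(m)<\kappa\lambda$. Hence $m(\lambda)<\kappa\lambda/(1+\kappa\lambda)$ for all $\lambda>0$.

**Step 6: unrestricted queries.** Let $\sigma$ be bounded. Step 1 does not use (1). Apply it to the band $(Lk_*,2Lk_*]$, with $L$ a large constant and $P$ of rank $r$. Independence of the neurons and the Gaussian channel bound give
$$I(W;y)\le\sum_jI(w_j;y\mid w_{-j})\le\tfrac12Kd\,L^{-2\beta}\|\sigma\|_\infty^2.$$
The Donsker–Varadhan inequality gives $\frac d4\mathbb E\|WP\|_F^2\le I(W;y)+\frac{Kr}2\ln2$. Thus $\mathbb E\|\bar WP\|_F^2/K$ is arbitrarily small for large $L$. Now (4) and (7) bound the risk below by $c\,\varepsilon_*$. ∎

### 4.3 Seeding and steering

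For the upper bounds we allow $(1+C\sqrt\theta)n$ queries and the corresponding energy. Rescaling $n$ afterwards changes $\varepsilon_*$ by a factor that tends to one as $\theta\to0$. Our queries respect this budget w.h.p. Otherwise the student stops and outputs zero.

Let
$$\epsilon_1=\epsilon_0\min(1,2\beta-1)/10,\qquad p=\lfloor d^{1-\epsilon_1}\rfloor,\qquad k'=\lfloor d^{1-\epsilon_0/2}\rfloor.$$
Call the first $p$ coordinates the *seed*, and the others the *main coordinates*. For $\xi\in\mathbb R^p$, put $\iota\xi=\sqrt{d/p}\,(\xi,0)\in\mathbb R^d$. Then $w_j\cdot\iota\xi=u_j\cdot\xi$, where the $u_j$ are i.i.d. $\mathcal N(0,I_p/p)$. Let $U$ have rows $u_j$.

W.h.p., $\|W\|\le C$, $\|U\|^2\le Cd/p$, and
$$\|U_{\le k'}U_{\le k'}^\top-I\|+\max_{j,l}|u_j\cdot u_l-\delta_{jl}|+\max_{l>k'}\|U_{\le k'}u_l\|\le d^{-c}. \tag{8}$$
The choice of $\epsilon_1$ also gives
$$v_{k'}\|U\|^2\le v_*d^{-c},\qquad\|U\|^2\sum_{j>\theta k_*}v_j^2\le d^{-c}. \tag{9}$$
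In particular, $f$ and $f\circ\iota$ are $O(1)$-Lipschitz.

**Proposition 5 (Seed).** *There is a polynomial-time procedure that makes $o(n)$ queries supported on the seed, of total energy $o(nd)$, and returns a matrix $\hat U$ with unit rows. W.h.p., after renumbering the first $O(k_*)$ neurons and changing the signs of some $w_j$,*
$$\|\hat U-U_{\le k_*/\theta}\|\le d^{-c},\qquad v_j=(1+O(d^{-c}))\,j^{-\beta}\quad\text{for all }j.$$
*Sign changes occur only if $\sigma(-t)-\sigma(t)$ is linear.*

The proof is in Appendix C. The renumbering and the signs are independent of the main coordinates of $W$, which therefore remain i.i.d. Gaussian. A sign change adds a linear term to the activation of that neuron. This affects none of the arguments below: it preserves convexity, shifts $\sigma'$ by a constant, and is annihilated by $\Pi$.

**Steering.** Given biases $b_j$ for the head and the band, query
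$$x=\iota\hat U^\top b+x',$$
with $x'$ supported on the main coordinates. If $\|b\|_\infty=\tilde O(1)$, the first term has squared norm $o(d)$. With $b_l=0$ on the tail, neuron $l$ has preactivation
$$h_l=b_l+(\mathcal Eb)_l+w_l\cdot x',\qquad\mathcal E_{lj}=u_l\cdot\hat u_j-\delta_{lj}.$$
Let $V_>$ be $V$ with the head entries set to zero. By (8) and (9),
$$\max_l\|\mathcal E_{l\cdot}\|+\|\mathcal E_{\le k'}\|\le d^{-c},\qquad\|V_>\mathcal E\|\le v_*d^{-c}. \tag{10}$$

Fix the head biases once, as $b_j=\pm\log^2d$ with independent random signs. In both designs below, $x'$ is a centered Gaussian with bounded covariance, and $b_J$ is centered with sub-Gaussian norm $\tilde O(1)$. So $(\mathcal Eb)_l=O(d^{-c})$ w.h.p. By (H4), every head neuron is then affine up to $O(d^{-A})$. By (9) and (10), w.h.p.
$$f(x)=\text{const}+a\cdot x'+f_1(b_J,x')+O(d^{-A}).$$
Here $\|a\|=O(1)$, and $f_1$ is $d^{-c}$-Lipschitz. If $\sigma$ is convex, so is $f_1$.

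For each query distribution, the student estimates the mean and the linear coefficient in $x'$ by empirical averages. It uses a separate batch containing a fraction $\theta$ of the queries. Subtracting these estimates leaves labels $\tilde y=F+\sqrt\Delta\,z$ with
$$|F|\le d^{-c}\ \text{ w.h.p.},\qquad\|\mathbb E\nabla F\|=\tilde O(v_*). \tag{11}$$
The gradient is taken in the coordinates on which $x'$ is supported. The first bound follows from Gaussian concentration. In Section 4.5 it also uses Talagrand's inequality for convex Lipschitz functions of independent bounded variables.

### 4.4 From overlaps to risk

**Proposition 6.** *Suppose that, after the seed stage, the student computes $M\in\mathbb R^{J\times d}$ satisfying*
$$M=M_0+o_F,\qquad M_0W_J^\top=Q+o_F,\qquad M_0M_0^\top\preceq Q+o_F, \tag{12}$$
*for some random $M_0$ and deterministic $0\preceq Q\preceq I$. With $C\sqrt\theta\,n$ further queries, it can achieve in polynomial time*
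$$\sqrt{\mathrm{risk}}\le\sqrt{\mathcal G(I)-\mathcal G(Q)}+\big(C\theta^{1/4}+C\theta^{\beta-1/2}+o(1)\big)\sqrt{\varepsilon_*}.$$

*Proof.* We build a dictionary whose span approximates $f$, and then project onto it.

*Head.* Apply the full-dimensional correlation step of Appendix C with $\sqrt\theta\,n$ queries. W.h.p. it gives unit vectors $\hat w_j$ with $\|V(\hat W-\bar W)\|\le C\theta^{-1/4}v_*$ on the head. In particular $\|\hat W-\bar W\|\le C\theta^{\beta-1/4}$, so Lemma 4(b) applies. Replacing $w_j$ by $\|w_j\|\hat w_j$ therefore changes $\Pi f$ by at most $C\theta^{1/4}\sqrt{\varepsilon_*}$.

The norms are unknown, but lie within $d^{-1/3}$ of one. By (H4), we may use Lagrange interpolation in the dilation parameter. A bounded number of the functions $\sigma((1+id^{-1/3})\hat w_j\cdot x)$, $i=0,1,\dots$, then approximates $\sigma(\|w_j\|\hat w_j\cdot x)$ to within $d^{-A}$.

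*Band.* Clip the singular values of $M$ at one. This is the Frobenius projection onto a convex set, so it is a contraction. Clipping $M_0$ decreases $M_0M_0^\top$, and moves $M_0$ by $o_F$ because $M_0M_0^\top\preceq I+o_F$. The clipped $M$, with rows $m_j$, therefore satisfies $M\bar W_J^\top=Q+o_F$ and $MM^\top\preceq Q+o_F$. By Lemma 4(c),
$$\Big\|\Pi\sum_{j\in J}v_j(\phi_{\bar w_j}-\phi_{m_j})\Big\|^2=\mathcal G(\bar W_J\bar W_J^\top)-2\mathcal G(M\bar W_J^\top)+\mathcal G(MM^\top)\le\mathcal G(I)-\mathcal G(Q)+o(\varepsilon_*)$$
with probability tending to one. On the remaining event, omitting these neurons costs $O(\varepsilon_*)$ by Lemma 4(a).

*Tail.* By Lemma 4(a), omitting the tail changes $\Pi f$ by at most $C\theta^{\beta-1/2}\sqrt{\varepsilon_*}$.

*Projection.* The dictionary consists of these $O(k_*)$ neurons and the affine functions. Orthonormalize it in $L^2$. The Gram entries are Gaussian integrals of bounded dimension. Eigenvalues below $d^{-A}$ may be discarded, since the approximations above have polynomially bounded coefficients.

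Make $\theta n$ standard Gaussian queries. Subtract one extra label from the others, clip at $\log d$, and estimate each coefficient by an empirical average. Then add the extra label back. Each coefficient has variance at most $\log^2d/(\theta n)$, and the clipping bias is negligible. The excess risk is $\tilde O(d/n)=o(\varepsilon_*)$. Events of probability $O(d^{-A})$ contribute negligibly, as all quantities have polynomially bounded moments. ∎

### 4.5 Proof of Theorem 3

**Design.** Choose a large constant $\nu$ with $e(\theta,\nu)\le c_{\rm opt}+\theta$. Choose a symmetric law of signs attaining the minimum in (2). Split $J$ into as many equal consecutive intervals as this law has coordinates. Form groups containing one neuron from each interval, and treat the $O(1)$ leftover neurons as singletons.

For each query, draw $s\in\{\pm1\}^J$ from the chosen law, independently across groups. Singletons receive uniform signs. Put $\Sigma=\mathbb E[ss^\top]$, $\Omega=\operatorname{diag}((j/k_*)^{-\beta})_{j\in J}$ and $\Gamma=\kappa\Omega\Sigma\Omega$. Within each group, $\Omega$ agrees with the matrix in (2) up to factors $1+O(1/\nu)$. This changes $Q_\Sigma$ by $O(1/\nu)$ in operator norm. By Lemma 4(c),
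$$\mathcal G(I)-\mathcal G(Q_\Sigma)\le\big(c_{\rm opt}+\theta+O(1/\nu)+o(1)\big)\varepsilon_*.$$

Make $n$ steered queries with $b_J=s\log^2d$ and $x'=\zeta$ standard Gaussian on the main coordinates. Compute
$$M=(I+\Gamma)^{-1}\frac{\sqrt{\kappa\alpha}}{n}\,\Omega\sum_\mu\tilde y_\mu s_\mu\zeta_\mu^\top.$$

**Signal.** Restrict the $w_l$ to the main coordinates, which changes $W_J$ by $o_F$. Gaussian integration by parts gives
$$\mathbb E[Fs_j\zeta]=\sum_lv_l\operatorname{Cov}(s_j,\sigma'(h_l))\,w_l.$$
The head terms are negligible. On the band, convexity gives $\sigma'(h_l)=\text{const}+\sqrt\kappa\,s_l+O(d^{-A})$ w.h.p. The band therefore contributes row $j$ of $\sqrt\kappa\,\Sigma V_JW_J$.

On the tail, $\mathbb E_\zeta\sigma'(h_l)$ is a Lipschitz function of the bias. Hence the covariance is at most $C\log^2d\sum_{j'}|\mathcal E_{lj'}|$, summed over the group of $j$. By (10) and $\|W\|\le C$, the tail contributes $O(v_*d^{-c})$. By (11), the sampling error of the $F$ part is also $O(v_*d^{-c})$ per row, in root mean square.

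**Noise.** Conditionally on the $z_\mu$ and $s_\mu$,
$$\sum_\mu z_\mu s_\mu\zeta_\mu^\top=\sqrt{nd}\;\hat\Sigma^{1/2}G,\qquad\hat\Sigma=\frac1n\sum_\mu z_\mu^2s_\mu s_\mu^\top,$$
where $G$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $W$. Moreover, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le3K^2/n\to0$. Thus $M=M_0+o_F$ with
$$M_0=(I+\Gamma)^{-1}\big(\Gamma W_J+\sqrt\kappa\,\Omega\Sigma^{1/2}G\big).$$
Since $K=o(d)$, condition (12) holds with $Q=Q_\Sigma$. Apply Proposition 6, with $\theta$ small and then $\nu$ large. Theorem 1 gives the matching lower bound. ∎

### 4.6 Proof of Theorem 2

**Design.** Fix integers $\Lambda$, $L\ge\Lambda/\theta$ and $t_{\max}$. Split the main coordinates into *real blocks* $i=1,\dots,L$ of size $D=\lfloor(d-p)/L\rfloor$. Let $\vartheta_{j,i}\sim\mathcal N(0,I_D/D)$ be the restriction of $\sqrt{d/D}\,w_j$ to block $i$.

A *window* $\tau$ is a set of $\Lambda$ consecutive integers that meets $[1,L]$. Its elements outside $[1,L]$ are *virtual blocks*. For $j\in J$ and virtual $i$, the student draws $\vartheta_{j,i}\sim\mathcal N(0,I_D/D)$ itself.

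For each window, make $N=\lfloor n/L\rfloor$ steered queries as follows. Draw independent $\zeta_i\sim\mathcal N(0,I_D)$ for $i\in\tau$. Let $x'$ equal $\sqrt{d/(D\Lambda)}\,\zeta_i$ on each real block of $\tau$, and zero elsewhere. Set $b_j=\Lambda^{-1/2}\sum_{i\text{ virtual}}\vartheta_{j,i}\cdot\zeta_i$. The squared norm of the query is at most $(1+o(1))d$, and band neuron $j$ sees
$$h_j=\Lambda^{-1/2}\sum_{i\in\tau}\vartheta_{j,i}\cdot\zeta_i+(\mathcal Eb)_j.$$

**Decoder.** Split $J$ into classes of $\Theta(\sqrt{k_*})$ consecutive indices. Each class has a nominal readout $\hat v$, accurate to a factor $1+O(d^{-c})$. Fix $j$, drop it from the notation, and put $\lambda=N\hat v^2/(\Delta D)=(1+o(1))\,\mathrm{snr}_j$.

Set $q_i^t=1$ on virtual blocks and $q_i^0=\rho_i^0=0$ on real blocks. For real $i$, iterate
$$q_\tau^t=\frac1\Lambda\sum_{i'\in\tau}q_{i'}^t,\qquad\rho_i^{t+1}=\frac\lambda\Lambda\sum_{\tau\ni i}g'(q_\tau^t),\qquad q_i^{t+1}=\frac{\rho_i^{t+1}}{1+\rho_i^{t+1}}. \tag{13}$$

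The estimates are $m_i^t=\vartheta_i$ on virtual blocks, and start from $m_i^0=0$ on real blocks. Let $\chi(q,h)=\mathbb E\,\sigma'(h+\sqrt{1-q}\,Z)$, and define
$$h_\tau^t=\Lambda^{-1/2}\sum_{i\in\tau}m_i^t\cdot\zeta_i,\qquad\psi_\tau^t=\chi(q_\tau^t,h_\tau^t)-\chi(q_\tau^{t-1},h_\tau^{t-1}),\qquad\delta_\tau^t=g'(q_\tau^t)-g'(q_\tau^{t-1}),$$
with $q_\tau^{-1}=h_\tau^{-1}=0$. Let $P_i^t$ project onto the orthogonal complement of $m_i^0,\dots,m_i^t$. On real blocks, update
$$S_{\tau,i}^t=\frac1N\sum_{\text{queries of }\tau}\tilde y\,\psi_\tau^t\,P_i^t\zeta_i,\qquad m_i^{t+1}=m_i^t+(1-q_i^{t+1})\frac{\lambda}{\hat v\sqrt\Lambda}\sum_{\tau\ni i}S_{\tau,i}^t. \tag{14}$$
The same queries are reused at every iteration.

Each window contains a real block, so $q_\tau^t$ stays away from one. Hence $\chi(q_\tau^t,\cdot)$ has bounded derivatives. The recursion (13) is nondecreasing in $t$. Since $g'$ is strictly increasing, the set of increments that vanish does not depend on $\lambda$. When $\delta_\tau^t=0$, we have $\psi_\tau^t=0$ identically. The other increments are bounded below uniformly over the band.

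Define an *ideal decoder* by replacing the $F$ part of $S_{\tau,i}^t$ with
$$\hat v\Lambda^{-1/2}\delta_\tau^t(\vartheta_i-m_i^t), \tag{15}$$
and keeping the part due to the label noise. It depends only on this neuron's $\vartheta$ and on $\mathcal D=(\zeta_\mu,z_\mu)_\mu$.

**Step 1: the ideal decoder follows (13).** We show by induction that w.h.p., on real blocks,
$$(1+\rho_i^t)\,m_i^t=\rho_i^t\vartheta_i+\mathcal B_i(\rho_i^t)+O(d^{-c}). \tag{16}$$
Here the $\mathcal B_i$ are independent Brownian motions with covariance $I_D/D$, independent of $\vartheta$.

Assume (16) up to time $t$. Up to $O(d^{-c})$, it gives
$$m_i^s\cdot m_i^{s'}=m_i^s\cdot\vartheta_i=q_i^s\quad(s\le s'\le t),\qquad P_i^t\vartheta_i=\vartheta_i-m_i^t. \tag{17}$$
In particular, the nonzero increments of $m_i^s$ form a well-conditioned family.

Freeze the iterates and draw a fresh query. By (17), the vector $(h_\tau^0,\dots,h_\tau^t,h_j)$ has the mean and covariance of a standard Brownian motion $B$ at times $q_\tau^0,\dots,q_\tau^t,1$, up to $O(d^{-c})$. The process $\chi(q,B_q)$ is a martingale with variance $g'(q)$ and terminal value $\sigma'(B_1)$. So, up to $O(d^{-c})$,
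$$\mathbb E\psi_\tau^s=0,\qquad\mathbb E[\psi_\tau^s\psi_\tau^{s'}]=\mathbf 1_{s=s'}\delta_\tau^s,\qquad\mathbb E[\sigma'(h_j)\psi_\tau^s]=\delta_\tau^s. \tag{18}$$

Fix $\tau$. Let $P^s$ be the direct sum of the $P_i^s$ over its real blocks. Let $A_s$ have rows $N^{-1/2}\psi_\tau^sP^s\zeta$, one for each query. For a fresh query, $P^t\zeta$ is independent of $\psi_\tau^0,\dots,\psi_\tau^t$. Therefore (18) and the uniform bound of Lemma 8 give, in operator norm,
$$A_t^\top A_s=\mathbf 1_{s=t}\,\delta_\tau^tP^t+O(d^{-c})\qquad(s\le t).$$

So far the decoder has seen the noise vector $z$ of this window only through $A_s^\top z$ for $s<t$. Let $\mathsf P$ project onto the span of the columns of these $A_s$. Given $\vartheta$, the $\zeta_\mu$ and the past, $(I-\mathsf P)z$ is a standard Gaussian on the complement. The Gram estimate gives $\|\mathsf PA_t\|=O(d^{-c})$. By induction it also gives $\|\mathsf Pz\|\le C\max_{s<t}\|A_s^\top z\|=O(\sqrt d)$. Hence
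$$A_t^\top z=\sqrt{\delta_\tau^t}\,G_\tau^t+O(d^{1/2-c}),$$
where the $G_\tau^t$ are standard Gaussian vectors, independent of the past and across windows.

Insert this and (15) into (14). Up to $O(d^{-c})$, the increment of $(1+\rho_i^t)m_i^t$ is $(\rho_i^{t+1}-\rho_i^t)\vartheta_i$ plus a fresh Gaussian vector of covariance $(\rho_i^{t+1}-\rho_i^t)I_D/D$. This proves (16).

**Step 2: the real decoder tracks the ideal one.** Lemma 8, applied to derivatives, shows that the noise part of (14) is $\tilde O(1)$-Lipschitz in the earlier iterates, as long as they satisfy (17). Here we use that the projector onto the span of a well-conditioned family is a Lipschitz function of that family.

Suppose the two decoders agree to $O(d^{-c})$ up to time $t$, and write $\psi=\psi_\tau^t$. By (11) and Lemma 8, the $F$ part of $S_{\tau,i}^t$ is within $O(v_*d^{-c})$ of its expectation with frozen iterates. Integration by parts shows that this expectation is
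$$P_i^t\Big(\mathbb E\psi\;\mathbb E\nabla_{\zeta_i}F+\Lambda^{-1/2}\sum_lv_l\operatorname{Cov}(\psi,\sigma'(h_l))\,\vartheta_{l,i}\Big).$$
The first term is $O(v_*d^{-c})$ by (11) and (18). The head terms are negligible. The term $l=j$ equals (15) up to $O(v_*d^{-c})$, by (17) and (18).

For the remaining $l$, the Gaussian $h_l$ has variance of order one. Regressing $h_\tau^t$ and $h_\tau^{t-1}$ on $h_l$ gives
$$|\operatorname{Cov}(\psi,\sigma'(h_l))|\le C|\operatorname{Cov}(h_\tau^t,h_l)|+C|\operatorname{Cov}(h_\tau^{t-1},h_l)|.$$
For $s\le t$, the vector $(v_l\operatorname{Cov}(h_\tau^s,h_l))_l$ is a sum of three parts:

- The ideal iterates are independent of $\vartheta_l$ for $l\ne j$. They contribute norm $\tilde O(v_*\sqrt{k_*/d})$.
- The difference between the decoders contributes $O(v_*d^{-c})$, since the weight matrices have bounded operator norm.
- The steering error contributes $O(v_*d^{-c})$, by (10).

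The sum over these $l$ is therefore $O(v_*d^{-c})$. The two decoders thus agree to $O(d^{-c})$ at time $t+1$.

**Step 3: different neurons.** Let $\hat m_j$ be the vector equal to $\sqrt{D/d}\,m_i^{t_{\max}}$ on each real block $i$, and zero elsewhere. Let $\hat m_j^{\rm id}$ be its ideal version. By (17), both $\|\hat m_j^{\rm id}\|^2$ and $\hat m_j^{\rm id}\cdot w_j$ equal $\hat q_j+o(1)$, where $\hat q_j=L^{-1}\sum_{i=1}^Lq_i^{t_{\max}}$.

Condition on a typical $\mathcal D$. Within a class, $\hat m_j^{\rm id}$ is one fixed function of $\vartheta_j$. This function is $\tilde O(1)$-Lipschitz on the set where (17) holds, which has probability $1-O(d^{-A})$. Extend it to a bounded Lipschitz function by Kirszbraun's theorem. The resulting vectors are independent across $j$. By the Gaussian Poincaré inequality, their covariances have norm $\tilde O(1/d)$.

Let the rows of $M_0$ be these vectors minus their conditional means. The off-diagonal entries of $M_0M_0^\top$ and $M_0W_J^\top$ have second moment $\tilde O(1/d)$, so they form $o_F$ matrices. Up to $o(1)$, centering preserves the overlap with $w_j$ and does not increase the norm.

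The student forms $M$ by subtracting from each $\hat m_j$ the empirical mean of its class. The class sizes diverge, so $M=M_0+o_F$. Hence (12) holds with $Q=\operatorname{diag}(\hat q_j)$.

**Step 4: conclusion.** The quantity $(\mathcal G(I)-\mathcal G(Q))/\varepsilon_*$ is a Riemann sum over $j/k_*\in[\theta,1/\theta]$. Take $\Lambda$ large and then $t_{\max}$ large. By Lemma 9 and bounded convergence, the limit of this sum is at most $c_{\rm BO}+\theta$. Proposition 6 with $\theta$ small completes the proof. ∎

## 5 Conclusion and limitations

The exponent $1/(2\beta)-1$ is a property of the teacher: no choice of queries within the energy budget improves it. Choosing the queries does make the Bayes-optimal curve of [1] attainable in polynomial time. For convex activations, an efficient student matches the best adaptive student to leading order.

For nonconvex activations such as $\tanh$, we only locate the optimal adaptive constant in $[c_{\rm opt},c_{\rm BO}]$. We neither prove nor use the prediction that $c_{\rm BO}$ is the Bayes constant for i.i.d. inputs, and we make no claim about Adam. Steering requires $k_*\ll d$, which excludes the refinement regime. We work with Gaussian weights, the alternative to the orthonormal ensemble mentioned in [1]. The degree of the polynomial running time depends on $\sigma$ and $\beta$ and may be large.

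## Appendix A. Sums of ridge functions

*Proof of Lemma 4.* Let $\psi_{j\ell}$ be the coefficients of $\psi_j$ in the orthonormal Hermite basis, and let $G=AA^\top$.

(a) The squared norm is $\sum_{\ell\ge2}\sum_{j,l}\psi_{j\ell}\psi_{l\ell}G_{jl}^\ell$. By the Schur product theorem, every entrywise power of $G$ has norm at most $\|G\|$.

(b) Move $a_j$ to $a_j'$ along the normalized segment. Along this path $\dot a_j\perp a_j$ and $\|\dot a_j\|\le2\|a_j-a_j'\|$. Also $\|G\|\le9$, and $|G_{jl}|\le1/2$ for $j\ne l$. The derivative of the projected sum has squared norm
$$\sum_{\ell\ge2}\sum_{j,l}\psi_{j\ell}\psi_{l\ell}\Big[\ell\,G_{jl}^{\ell-1}\,\dot a_j\cdot\dot a_l+\ell(\ell-1)G_{jl}^{\ell-2}(\dot a_j\cdot a_l)(\dot a_l\cdot a_j)\Big].$$
Since $\sum_\ell\ell\psi_{j\ell}^2\le L_j^2$, the first part is at most $\|G\|\sum_jL_j^2\|\dot a_j\|^2$. The second part vanishes for $j=l$. The rest of it is at most
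$$C\sum_{j,l}L_jL_l|\dot a_j\cdot a_l||\dot a_l\cdot a_j|\le C\|G\|\sum_jL_j^2\|\dot a_j\|^2.$$
Integrating along the path proves (b).

(c) Entrywise, $g(B)-g(Q)=(B-Q)\circ H$, where
$$H=\sum_{\ell\ge2}\frac{\mu_\ell^2}{\ell!}\sum_{i=0}^{\ell-1}B^{\circ i}\circ Q^{\circ(\ell-1-i)},\qquad|H_{jl}|\le g'(1)(|B_{jl}|+|Q_{jl}|).$$
In the second case $H\succeq0$, so $(B-Q)\circ H\preceq E\circ H$. In both cases Cauchy–Schwarz finishes the proof. ∎

## Appendix B. Empirical averages

**Lemma 7.** *Let $\zeta\sim\mathcal N(0,I_{p'})$ with $p\le p'\le d$. Let $Y$ have sub-Gaussian norm $O(1)$. Let $H\in\mathbb R^{O(k_*)}$ have entries that are bounded-degree polynomials of a Gaussian vector, with $\mathbb EHH^\top\preceq CI$. The three may be dependent. Suppose $cp'k_*^{2\beta}\le N\le n$. Then w.h.p. the averages of $N$ independent copies of $YH\zeta^\top$ and of $Y(\zeta\zeta^\top-I)$ are within $C\sqrt{p'/N}$ of their means in operator norm.*

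*Proof.* Truncate to the event $|Y|(1+\|H\|)\le B$, with $B=\tilde O(\sqrt{k_*})$. By hypercontractivity, the failure probability and the bias are $O(d^{-A})$. Test either matrix against two fixed unit vectors. By Hölder's inequality and hypercontractivity, the $m$-th absolute moment of the result is at most $C\,m!\,(CB)^{m-2}$ for $m\ge2$.

Bernstein's inequality on a $1/4$-net bounds the deviation by $C\sqrt{p'/N}+CBp'/N$. The second term is of lower order because $\beta>1/2$. ∎

**Lemma 8.** *Let $\zeta$ be standard Gaussian in dimension $O(d)$, and let $N\asymp n$. Let $Y=\tilde O(1)$ w.h.p., with polynomially bounded moments. Let $\varphi$ be bounded and Lipschitz. W.h.p., the average of $N$ independent copies of*
$$Y\,\varphi(a_1\cdot\zeta,\dots,a_4\cdot\zeta)\,(a_5\cdot\zeta)\,(a_6\cdot\zeta)^i,\qquad i\in\{0,1\},$$
*is within $\tilde O(\sqrt{d/N})$ of its mean, uniformly over $a_1,\dots,a_6$ in a ball of constant radius.*

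*Proof.* After truncating $Y$, the summands have sub-exponential norm $\tilde O(1)$. Apply Bernstein's inequality on a net of mesh $d^{-A}$, which has $e^{O(d\log d)}$ points. The average and its mean are Lipschitz in the $a_i$ with polynomial constants, so the bound extends to the whole ball. ∎

## Appendix C. Learning the seed

In this appendix, $Y$ is a label minus the label of an independent query with the same law. Since $f$ and $f\circ\iota$ are $O(1)$-Lipschitz, $Y$ has sub-Gaussian norm $O(1)$.

**Correlation step.** Suppose we have unit vectors $\hat u_j$ within $d^{-c}$ of $\pm u_j$, for $j$ in a set $S\subset[1,Ck_*]$. By (H4), $\sigma$ is not a polynomial. We may therefore fix $\ell$ as large as we like with $\mu_{\ell+1}\ne0$. If the odd part of $\sigma$ is not linear, the same reasoning lets us take $\ell$ even, and we do so.

Query $\iota(\xi+\zeta)/\sqrt2$, with independent $\xi,\zeta\sim\mathcal N(0,I_p)$. Integration by parts gives
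$$\mathbb E\big[Y\,\mathrm{He}_\ell(\hat u_j\cdot\xi)\,\zeta\big]=2^{-(\ell+1)/2}\sum_lv_l\big(\mu_{\ell+1}+O(d^{-c})\big)(\hat u_j\cdot u_l)^\ell\,u_l .$$
For large $\ell$, the terms $l\ne j$ sum to $O(d^{-A})$. Average $N$ copies and divide by $2^{-(\ell+1)/2}\mu_{\ell+1}$. By Lemma 7, the resulting matrix is
$$\mathsf DU_S+O(\sqrt{p/N})\ \text{ in operator norm},\qquad\mathsf D=\operatorname{diag}\big((\pm1)^\ell(1+O(d^{-c}))v_j\big).$$
Suppose the error term is a small fraction of $\min_Sv_j$. Normalizing the rows then gives a new $\hat U$ with, up to row signs,
$$\|V_S(\hat U-\bar U_S)\|\le C\sqrt{p/N}. \tag{19}$$
The signs are correct when $\ell$ is even. The row norms estimate the readouts.

The *full-dimensional* version queries $(\iota\xi+\zeta)/\sqrt2$ with $\zeta\sim\mathcal N(0,I_d)$. The same computation gives $\|V_S(\hat W-\bar W_S)\|\le C\sqrt{d/N}$.

*Proof of Proposition 5.* Use batches of size $N=\lfloor nd^{-\epsilon_1/2}\rfloor$, so that $\eta:=\sqrt{p/N}\le v_*d^{-c}$. Run through the scales $a=1,\frac12,\frac14,\dots$, ending with the first one below $(2k_*/\theta)^{-\beta}$. At the start of scale $a$, assume that (19) holds for a set $S$ with
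$$\{j:v_j\ge2a\}\subset S\subset\{j:v_j\ge ca\}.$$
Initially $S$ is empty.

*Shifted Hessians.* Let $h(t)=\mathbb E[\sigma'(t+Z)Z]$. This function is bounded, Lipschitz and nonconstant. So $h_0=\mathbb E|h(Z)-h(Z')|>0$, where $Z'$ is an independent copy of $Z$. For a shift $\xi$, the queries $\iota(\xi+\zeta)$ and Lemma 7 estimate
$$\mathbb E[Y(\zeta\zeta^\top-I)]=\sum_lv_l\,h^{(l)}(u_l\cdot\xi)\,u_lu_l^\top$$
to within $C\eta$. Here $h^{(l)}$ is the second derivative of $t\mapsto\mathbb E\sigma(t+\|u_l\|Z)$. It is $O(1)$-Lipschitz and uniformly within $d^{-c}$ of $h$. Call the estimate $\hat H(\xi)$.

Draw $m=\lceil C\log d\rceil$ pairs of standard Gaussian shifts $\xi_i,\xi_i'$ in the orthogonal complement of the rows of $\hat U$. For every $s\in\{\pm1\}^m$, form
$$M_s=\frac1m\sum_is_i\big(\hat H(\xi_i)-\hat H(\xi_i')\big).$$
There are polynomially many such matrices.

For $l\in S$, (19) gives $v_l|u_l\cdot(\xi_i-\xi_i')|=\tilde O(\eta)$. The learned neurons therefore cancel up to $O(ad^{-c})$. By (9), the neurons $l>k'$ contribute $O(ad^{-c})$. By (8), $U_{\le k'}$ is within $d^{-c}$ of a matrix with orthonormal rows $e_l$. Hence, for all $s$,
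$$M_s=\sum_{l\le k',\,l\notin S}v_l\,t_l(s)\,e_le_l^\top+O(ad^{-c}),\qquad t_l(s)=\frac1m\sum_is_i\big[h(u_l\cdot\xi_i)-h(u_l\cdot\xi_i')\big]. \tag{20}$$

*Selection.* Keep the top eigenvector of $M_s$ if its largest eigenvalue is at least $0.8h_0a$ and its second is at most $0.3h_0a$. Apply Weyl's inequality and the Davis–Kahan theorem to (20). Every kept vector is then within $d^{-c}$ of $\pm u_l$, for some $l\notin S$ with $v_l\ge ca$.

Conversely, let $j\notin S$ have $v_j\ge a$. Take $s_i$ to be the sign of $h(u_j\cdot\xi_i)-h(u_j\cdot\xi_i')$. By (8) and (19), the variables $u_l\cdot\xi_i$ appearing in (20) have covariances $\delta_{ll'}+O(d^{-c})$. Hoeffding's inequality gives, w.h.p.,
$$t_j(s)\ge0.9h_0,\qquad|t_l(s)|\le0.1h_0\quad(l\ne j).$$
Since $v_l<2a$ outside $S$, this matrix passes the test, and neuron $j$ is found.

*Iteration.* Remove duplicates, add the new vectors to the list, and apply the correlation step to the whole list. This restores (19) with the same constant, so errors do not accumulate over the scales.

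The procedure uses $O(N\log^2d)=o(n)$ queries, each of squared norm $O(d)$. The final readout estimates have relative error $O(d^{-c})$. Sort the list by these estimates and keep its first $\lfloor k_*/\theta\rfloor$ entries. Sorting preserves uniform relative errors, which gives the stated form of the $v_j$. ∎

## Appendix D. Threshold saturation

**Lemma 9.** *For every $\lambda>0$, the recursion (13) satisfies*
$$\liminf_{\Lambda\to\infty}\ \inf_L\ \min_{1\le i\le L}\ \lim_{t\to\infty}q_i^t\ \ge\ m(\lambda).$$

*Proof.* Put $q^*=m(\lambda)$ and $\varphi=\lambda g'$, so that $\varphi(q^*)=q^*/(1-q^*)$. Run the same recursion on all of $\mathbb Z$, with $q_i$ frozen at $q^*$ for $i\le0$ and started at zero for $i\ge1$. By monotonicity, this recursion stays below (13) and below $q^*$. It increases to a fixed point $(q_i)$ that is nonincreasing in $i$. Let $q_\infty=\lim_{i\to\infty}q_i$.

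Let $\tau+1$ denote the window $\tau$ shifted by one, and put $\rho_i=\Lambda^{-1}\sum_{\tau\ni i}\varphi(q_\tau)$. Exchanging sums gives
$$\sum_\tau\varphi(q_\tau)(q_\tau-q_{\tau+1})=\sum_{i\ge0}\rho_i(q_i-q_{i+1}).$$
The left side is an upper Riemann sum for $\int_{q_\infty}^{q^*}\varphi$. For $i\ge0$,
$$\rho_i\le\rho_{i+1}+\frac{\varphi(1)}\Lambda=\frac{q_{i+1}}{1-q_{i+1}}+\frac{\varphi(1)}\Lambda.$$
So the right side is at most $\int_{q_\infty}^{q^*}\frac{q}{1-q}\,dq+\varphi(1)/\Lambda$. Since $\Phi_\lambda'(q)=\varphi(q)-q/(1-q)$, we obtain
$$\Phi_\lambda(q_\infty)\ge\Phi_\lambda(q^*)-\varphi(1)/\Lambda.$$
As $\Lambda\to\infty$, every limit point of $q_\infty$ maximizes $\Phi_\lambda$, and is therefore at least $m(\lambda)$. ∎
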